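# Sharp concentration bounds for the empirical angular measure on the whole sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** The angular measure describes the directions of the extremes of a random vector. When the margins are unknown, it is estimated from ranks. Clémençon, Jalalzai, Lhaut, Sabourin and Segers bounded the uniform error of this estimator, apart from a bias term, at the rate $(\log k)/\sqrt{k}$, where $k$ is the effective sample size. Their sets must stay away from the faces of the sphere, and an auxiliary class of framing sets must have finite VC-dimension. We prove bounds with explicit constants at the rate $1/\sqrt{k}$, for sets that may touch the faces, in terms of the VC-dimension of the class itself. We also prove minimax lower bounds. For the supremum norm, they are attained up to a universal constant by a split-sample version of the estimator. For the ordinary estimator, our bound has a further term that matters only in high dimension, and we show that this term cannot be removed.

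## 1. Estimating the directions of multivariate extremes

To assess the risk of joint extremes, or to learn from the largest observations of a $d$-dimensional random vector $X$, one needs to know in which directions $X$ tends to be large. Once the margins are on a common scale, this information is carried by the angular measure $\Phi$, a finite measure on the positive part of the $L_p$ unit sphere [7]. Throughout, the margins are unknown and only assumed to be continuous.

**The empirical angular measure.** The standard non-parametric estimator $\widehat\Phi$ standardizes $n$ observations by their ranks and retains those whose norm exceeds $n/k$. Its bivariate limit theory was developed in [8, 9, 12]. For rectangular sets, which are well adapted to ranks, finite-sample results are available in any dimension [3, 10]. The angular measure involves cones, whose shape is distorted by the rank transformation.

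**Concentration inequalities.** The best finite-sample bound known to us for general classes $\mathcal A$ is Theorem 3.1 of Clémençon, Jalalzai, Lhaut, Sabourin and Segers [5]. Write $\ell=\log(8d/\delta)$. Up to universal constants, their theorem states that, with probability at least $1-\delta$,

$$
\sup_{A\in\mathcal A}|\widehat\Phi(A)-\Phi(A)|\lesssim \text{bias}+\sqrt{\frac{d^{1+1/p}(V_{\mathcal F}+\ell)}{k}}+\Big(d+c\log\frac{d}{c\Delta}\Big)\Delta,
\qquad \Delta\asymp\sqrt{\frac{\ell}{\tau k}}. \tag{1}
$$

Here $c\varepsilon$ bounds the mass within distance $\varepsilon$ of the boundary of each set. All sets must lie in $\{\min_j\theta_j>\tau\}$. The number $V_{\mathcal F}$ is the VC-dimension of a class of framing sets, and its finiteness is a separate hypothesis. The recent survey [6] reports the bound with these restrictions, and [4] assumes that there is negligible mass near the faces in order to apply it. The authors of [5] ask whether the factor $\log k$ is needed, whether sets may touch the faces, and what lower bounds hold.

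We answer these three questions. Under the same boundary condition, with no $\tau$ and no hypothesis on framing sets, Theorem 3.1 gives

$$
\sup_{A\in\mathcal A}|\widehat\Phi(A)-\Phi(A)|\lesssim \text{bias}+\sqrt{\frac{M(V_{\mathcal A}+\ell)}{k}}+(\phi+c)\sqrt{\frac{\ell}{k}}+\frac{V_{\mathcal A}\,d\log(Mk)}{k}. \tag{2}
$$

Here $V_{\mathcal A}$ is the VC-dimension of $\mathcal A$, while $\phi\le d$ and $M\le d^{1+1/p}$ measure the total mass of the tail. The last term disappears if $V_{\mathcal A}$ is replaced by the VC-dimension of certain inner and outer hulls, or if the margins are estimated from a separate sample. Theorem 3.2 gives minimax lower bounds. Proposition 3.1 shows that, for $\widehat\Phi$ itself, the last term is necessary up to logarithmic factors.

The proof keeps the framing strategy of [5, 8, 9] and adds two ingredients. First, the ranks are controlled in relative error, on radial shells of geometrically growing size. This relies on the martingale method behind Wellner's ratio inequalities [16]. It is a finite-sample counterpart of the weighted processes used in the bivariate theory, and relative errors of ranks also appear in the consistency proof of [13]. Second, we resample the extreme observations. This confines the rank transformation to a finite list of maps that is independent of those observations, after which a counting argument from adversarially robust learning [1] applies.

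**Applications to statistical learning.** In [5], the bound (1) is applied to minimum-volume sets [14] and to classification in extreme regions [11]. Both applications inherit the improvement, and observations near the faces no longer have to be discarded.

**Outline.** Section 2 fixes the notation. Section 3 states the upper and lower bounds, Section 4 gives the applications, and Section 5 concludes. The proofs are in the appendices.

## 2. Upper tail dependence and ranks

### 2.1. Exponent measure and angular measure

Let $d\ge2$ and $p\in[1,\infty]$, and write $\|\cdot\|$ for the $L_p$-norm. Put $E=[0,\infty)^d\setminus\{0\}$, $\mathbb S=\{x\in E:\|x\|=1\}$ and $\theta(x)=x/\|x\|$. If $X$ has continuous margins $F_1,\dots,F_d$, the vector $V$ with components $1/(1-F_j(X_j))$ has unit-Pareto margins. It is regularly varying with exponent measure $\mu$ if $s\,\mathbb P[V\in sG]\to\mu(G)$ as $s\to\infty$, for all $\mu$-continuity sets $G\subseteq E$ bounded away from the origin.

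The angular measure is $\Phi(A)=\mu(\mathcal C_A)$, where $\mathcal C_A=\{x\in E:\|x\|\ge1,\ \theta(x)\in A\}$. Its total mass $\phi$ lies in $[1,d]$, and

$$
\mu\{x:\|x\|\ge r,\ \theta(x)\in A\}=\Phi(A)/r,\qquad r>0. \tag{3}
$$

### 2.2. The estimators

Let $X_1,\dots,X_n$ be independent copies of $X$, let $1\le k\le n$, and put $t=n/k$. The rank transformation $\hat v$ and the empirical angular measure are defined by

$$
\hat v_j(x_j)=\frac{n+1}{1+\#\{i\le n:X_{ij}>x_j\}},\qquad
\widehat\Phi(A)=\frac1k\sum_{i=1}^n\mathbf 1\{\hat v(X_i)\in t\,\mathcal C_A\}.
$$

Given $n$ further independent copies, the split-sample estimator uses the same map $\hat v$:

$$
\widetilde\Phi(A)=\frac1k\sum_{i=n+1}^{2n}\mathbf 1\{\hat v(X_i)\in t\,\mathcal C_A\}.
$$

Put $Z_i=V_i/t$, $\nu_n=k^{-1}\sum_{i\le n}\delta_{Z_i}$ and $\mu_t=\mathbb E\nu_n=t\,\mathbb P[V\in t\,\cdot\,]$. Define the map $T(z)=(T_j(z_j))_{j\le d}$ by

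$$
T_j(x)=\frac{n+1}{t\,(N_j(x)+1)},\qquad N_j(x)=\#\{i\le n:Z_{ij}>x\}.
$$

Almost surely, $\hat v(X_i)/t=T(Z_i)$ for all $i\le 2n$.

Finally, let $M\ge1$ be any number such that

$$
\mu_t\{z:\|z\|\ge r\}\le M/r\qquad\text{for all } r\ge1/2. \tag{4}
$$

By the union bound, $M=d^{1+1/p}$ always qualifies. We write $B=\{z\in E:\|z\|\ge1/2\}$, so that $\mu_t(B)\le 2M$.

## 3. Concentration inequalities

### 3.1. Framing on radial shells

Ranks perturb the coordinates multiplicatively, so we measure distances by Hilbert's projective metric $h$. For $x,y\in E$,

$$
h(x,y)\le\varepsilon\iff \lambda x\le y\le e^{\varepsilon}\lambda x\ \text{ componentwise, for some }\lambda>0.
$$

The function $h$ is symmetric, satisfies the triangle inequality and depends only on $\theta(x)$ and $\theta(y)$. It may be infinite.

**Assumption 3.1.** The class $\mathcal A$ of Borel subsets of $\mathbb S$ has the following properties.

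(i) There is a countable subclass $\mathcal A_0$ such that the indicator of each $A\in\mathcal A$ is the pointwise limit of a sequence of indicators of sets in $\mathcal A_0$.

(ii) There is a continuous, concave, non-decreasing function $\omega$ on $[0,\infty)$, with $\omega(0)=0$, such that the following holds. For each $A\in\mathcal A$ and $\varepsilon\in(0,1]$ there are Borel sets $A_-(\varepsilon),A_+(\varepsilon)\subseteq\mathbb S$, called hulls, with $\Phi(A_+(\varepsilon)\setminus A_-(\varepsilon))\le\omega(\varepsilon)$ and

$$
x\in A_-(\varepsilon)\ \Longrightarrow\ y\in A\ \Longrightarrow\ x\in A_+(\varepsilon)\qquad\text{for all }x,y\in\mathbb S\text{ with }h(x,y)\le\varepsilon.
$$

This is weaker than Assumption 3.1 of [5]. Indeed, if $x,y\in\mathbb S$ and $h(x,y)\le\varepsilon$, taking norms gives $e^{-\varepsilon}\le\lambda\le1$. Hence $e^{-\varepsilon}x\le y\le e^{\varepsilon}x$, and $\|x-y\|_\infty\le1-e^{-\varepsilon}\le\varepsilon$. The sup-norm hulls of [5] are therefore hulls in our sense, with $\omega(\varepsilon)=c\varepsilon$.

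Fix $\delta\in(0,1)$, recall that $\ell=\log(8d/\delta)$, and choose $\eta$ with

$$
7\sqrt{\ell/k}\le\eta\le1. \tag{5}
$$

The default choice is $\eta=7\sqrt{\ell/k}$. For $m\ge0$ put $\varepsilon_m=2^m\eta$ and $\rho_m=2\cdot3^m$, and put $\rho_{-1}=0$. Let $J$ be the largest $m$ with $\varepsilon_m\le1$. Partition $E$ into the shells

$$
K_m=\{\rho_{m-1}\le\|z\|<\rho_m\}\quad(0\le m\le J),\qquad K_{J+1}=\{\|z\|\ge\rho_J\}.
$$

The framing sets are

$$
\begin{aligned}
\Gamma_A^-&=\bigcup_{m=0}^J\{z\in K_m:\|z\|\ge e^{\eta/2},\ \theta(z)\in A_-(\varepsilon_m)\},\\
\Gamma_A^+&=K_{J+1}\cup\bigcup_{m=0}^J\{z\in K_m:\|z\|\ge e^{-\eta/2},\ \theta(z)\in A_+(\varepsilon_m)\}.
\end{aligned}
$$

They satisfy $\Gamma_A^-\subseteq\mathcal C_A\subseteq\Gamma_A^+\subseteq B$. The angular tolerance doubles when the radius triples. In [5] it is proportional to the radius, which is the source of the factor $\log k$ in (1). Define

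$$
\mathrm{bias}=\sup_{A\in\mathcal A,\ \sigma\in\{-,+\}}|\mu_t(\Gamma_A^\sigma)-\mu(\Gamma_A^\sigma)|,\qquad
\mathrm{gap}=\tfrac52\big(\omega(\eta)+\phi\eta\big).
$$

**Lemma 3.1.** *Under Assumption 3.1 and (5), we have $\mu(\Gamma_A^+\setminus\Gamma_A^-)\le\mathrm{gap}$ for all $A\in\mathcal A$. Moreover, on an event $\mathcal E$ of probability at least $1-\delta/2$, every $z\in[1/t,\infty)^d$ satisfies*

$$
\begin{gathered}
h(z,T(z))\le\varepsilon_m\quad\text{if }z\in K_m\text{ and }m\le J,\\
\|z\|\ge e^{\eta/2}\ \Longrightarrow\ \|T(z)\|\ge1\ \Longrightarrow\ \|z\|\ge e^{-\eta/2},
\end{gathered}\tag{6}
$$

*and consequently, for all $A\in\mathcal A$,*

$$
z\in\Gamma_A^-\ \Longrightarrow\ T(z)\in\mathcal C_A\ \Longrightarrow\ z\in\Gamma_A^+. \tag{7}
$$

### 3.2. Upper bounds

**Theorem 3.1.** *Let $X$ have continuous margins, let $\mu$ be an exponent measure with angular measure $\Phi$, and suppose that Assumption 3.1, (4) and (5) hold. Each of the following inequalities holds with probability at least $1-\delta$.*

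*(i) If the VC-dimension of $\mathcal A$ is at most $V_{\mathcal A}$, where $V_{\mathcal A}\ge1$, then*

$$
\sup_{A\in\mathcal A}|\widehat\Phi(A)-\Phi(A)|\le 2\,\mathrm{bias}+\tfrac32\,\mathrm{gap}+\sqrt{\frac Mk}\Big(60\sqrt{V_{\mathcal A}}+3\sqrt\ell\Big)+\frac{14\,V_{\mathcal A}\,d\log(7Mk)}{k}.
$$

*(ii) If, for each $m\le J$ and each sign $\sigma$, the class $\{A_\sigma(\varepsilon_m):A\in\mathcal A\}$ has VC-dimension at most $V_{\mathcal H}$, where $V_{\mathcal H}\ge1$, then*

$$
\sup_{A\in\mathcal A}|\widehat\Phi(A)-\Phi(A)|\le \mathrm{bias}+\mathrm{gap}+\sqrt{\frac Mk}\Big(190\sqrt{V_{\mathcal H}}+3\sqrt\ell\Big).
$$

*(iii) Under the hypothesis of (i),*

$$
\sup_{A\in\mathcal A}|\widetilde\Phi(A)-\Phi(A)|\le \mathrm{bias}+\mathrm{gap}+\sqrt{\frac Mk}\Big(85\sqrt{V_{\mathcal A}}+3\sqrt\ell\Big).
$$

The proof is in Appendix C. With $\omega(\varepsilon)=c\varepsilon$ and the default $\eta$, part (i) is (2), and it is valid as soon as $k\ge49\ell$. For fixed $d$, $c$, $V_{\mathcal A}$ and $\delta$, the terms other than the bias are $O(k^{-1/2})$, uniformly in $n$.

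**Remark 3.1 (Comparison with [5]).** Suppose that the hypotheses of [5, Theorem 3.1] hold, and use its notation $\Delta_1,\Delta_2,V_{\mathcal F}$. If $\Delta_2>1/2$, its bound exceeds $d$. Otherwise $\eta=6\Delta_1$ satisfies (5). The framing sets of [5] meet the sphere of radius $2^{m+1}$ in dilates of the hulls $A_\sigma(\varepsilon_m)$, so we may take $V_{\mathcal H}=\max(V_{\mathcal F},1)$. Apart from the bias, part (ii) is therefore at most a universal multiple of the earlier bound, even if $\mathcal A$ is not a VC class.

**Remark 3.2 (Bias).** Our bias has the same form as in [5], but it is evaluated on different framing sets, so the two are not identical. It is at most $\sup_{G\subseteq B}|\mu_t(G)-\mu(G)|$. Total variation distances of this kind are also how the bias is controlled in [5, Remark 3.3].

### 3.3. Lower bounds

Put $D=d^{1/p}$. Let $\mathcal P(\mathcal A,\omega)$ be the set of laws of $X$ with continuous margins such that $V$ is regularly varying, Assumption 3.1 holds, $\phi\le2D$, and $\mu_t=\mu$ on $B$. For these laws the bias is zero and (4) holds with $M=2D$.

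Call a number $\psi$ *unavoidable* for $\mathcal A$ if, for every estimator $\overline\Phi$ based on $X_1,\dots,X_n$, some law in $\mathcal P(\mathcal A,\omega)$ satisfies

$$
\mathbb P\Big[\sup_{A\in\mathcal A}|\overline\Phi(A)-\Phi(A)|\ge\psi\Big]>\delta.
$$

**Theorem 3.2.** *Let $\delta\le1/8$, $k\ge\ell$ and $n\ge8Dk$. Let $\omega$ be as in Assumption 3.1, with $\omega(1/2)\ge4D$.*

*(i) There is a class consisting of a single set for which $\frac1{720}\min\{D,\ \omega(\sqrt{\ell/(Dk)})\}$ is unavoidable.*

*(ii) Let $v,q$ be positive integers with $\omega(1/(4q))\ge2D$ and $4v\le q^{d-1}$. There is a class of VC-dimension $v$ for which $\frac1{720}\min\{D,\ \sqrt{Dv/k}\}$ is unavoidable.*

In particular, the rate $k^{-1/2}$ is optimal for every $p$ and $d$. For $p=\infty$ the result is sharp in all parameters. Take $\omega(\varepsilon)=c\varepsilon$ with $c\ge8$, let $4v\le\lfloor c/8\rfloor^{d-1}$, and let $n$ and $k$ be even. Then the minimax $(1-\delta)$-quantile of the uniform error over $\mathcal P(\mathcal A,\omega)$, for the worst class of VC-dimension at most $v$, is within universal constants of

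$$
\min\bigg\{1,\ \sqrt{\frac vk}+c\sqrt{\frac{\log(d/\delta)}{k}}\bigg\}.
$$

The upper bound follows from Theorem 3.1(iii) with $(n/2,k/2)$ in place of $(n,k)$, or from the zero estimator when the rate is of order one. The second term, including its factor $\sqrt{\log d}$, is already present for a single set.

The next result concerns the last term of Theorem 3.1(i).

**Proposition 3.1.** *Let $p=\infty$, $\delta=1/10$ and $n\ge8k$. Let $v,b$ be positive integers with $vb\le k/4$, and put $s=\lceil2\log_2k\rceil$ and $d=2+s+4bs$. Suppose that $\eta=7\sqrt{\ell/k}\le1/8$, which holds for all large $k$. There are a law with continuous margins and regularly varying $V$, and a finite class $\mathcal A$ of VC-dimension at most $v$, such that Assumption 3.1 holds with $\omega=0$, (4) holds with $M=3$, $\phi\le3$, $\mathrm{bias}\le13\eta$, and*

$$
\sup_{A\in\mathcal A}|\widehat\Phi(A)-\Phi(A)|\ge\frac{vb}{5k}\ge\frac{vd}{35\,ks}
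$$

*with probability greater than $1/10$.*

Thus the last term is sharp up to a factor of order $\log^2k$. With $v=1$ and $b=\lfloor k/4\rfloor$, the dimension is of order $k\log k$ and $\widehat\Phi$ is not uniformly consistent. In the same setting, the bound for $\widetilde\Phi$ is $O(\sqrt{(\log k)/k})$.

### 3.4. An example with an unbounded angular density

**Example 3.1.** Let $\mathcal A$ consist of the sets $\{\theta\in\mathbb S:\langle a,\theta\rangle\le0\}$, $a\in\mathbb R^d$. As in the simulations of [5], let $\Phi(A)=d\,\mathbb E[\|\Theta\|\mathbf 1\{\theta(\Theta)\in A\}]$, where $\Theta$ is Dirichlet$(\alpha,\dots,\alpha)$. For every $\alpha>0$, Theorem 3.1(ii) applies with $V_{\mathcal H}=d$ and $\omega(\varepsilon)=d^{3/2}\sqrt\alpha\,\varepsilon$; see Appendix F.

For $\alpha<1$, the boundary condition of [5] fails for this class, because the sup-norm $\varepsilon$-neighbourhood of the null set $\{\theta_1=0\}$ has mass of order $\varepsilon^\alpha$.

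## 4. Applications to statistical learning

### 4.1. Minimum-volume sets

Let $\psi$ be the right-hand side of Theorem 3.1(i) or (ii), and let $\hat A$ minimize the volume among the sets $A\in\mathcal A$ with $\widehat\Phi(A)\ge\beta-\psi$. On the event of the theorem, every set with $\Phi(A)\ge\beta$ is feasible. Hence $\hat A$ has no larger volume than any such set, and $\Phi(\hat A)\ge\beta-2\psi$. This is the guarantee of [5, Section 4.1], now at the faster rate and for candidate sets that may touch the faces.

### 4.2. Classification in extreme regions

Let $(X_i,Y_i)$ be independent copies of $(X,Y)$, where $Y$ takes values in $\{-,+\}$. Suppose that $\mu=\mu^-+\mu^+$, where $\mu^y$ is the limit of $\mu_t^y=t\,\mathbb P[V\in t\,\cdot\,,\ Y=y]$ as $t\to\infty$. Put $\Phi^y(A)=\mu^y(\mathcal C_A)$. Define $\widehat\Phi^y$ like $\widehat\Phi$, with the same $\hat v$, but summing only over $\{i:Y_i=y\}$.

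**Corollary 4.1.** *Parts (i) and (ii) of Theorem 3.1 hold for $\widehat\Phi^y-\Phi^y$, with the bias computed from $\mu_t^y$ and $\mu^y$.*

Let $\psi^y$ be the resulting bound. A classifier $g:\mathbb S\to\{-,+\}$ has limiting risk $\Phi^+(g=-)+\Phi^-(g=+)$, and its empirical risk is the same expression with $\widehat\Phi^\pm$. Suppose that $\mathcal A$ contains the decision regions of all candidate classifiers. Then, with probability at least $1-2\delta$, the limiting risk of an empirical risk minimizer exceeds the best in the class by at most $2(\psi^-+\psi^+)$. The additional term $\Phi\{\min_j\theta_j\le\tau\}$ of [5, Section 4.2] does not arise.

## 5. Conclusion

The logarithmic factor, the distance to the faces and the hypothesis on framing sets can all be removed from (1). For the supremum norm and bounded total mass, the resulting rate is minimax optimal. Using one sample for both the ranks and the counts has a cost in high dimension, which sample splitting avoids.

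Some gaps remain. For finite $p$, the arguments of $\omega$ in the upper and lower bounds differ by a factor of order $d^{1/(2p)}$. The lower bounds treat only total mass of order $d^{1/p}$. The last term of (2) is determined only up to logarithms. As in [5], a rate for the bias requires second-order assumptions.

## Appendix A. Concentration inequalities for rare events

We use two results from [5, Appendix A], rescaled by $n/k$. Let $\mathcal G$ be a countable class of VC-dimension at most $v$, where $v\ge1$, whose members lie in a set of $\mu_t$-measure at most $\kappa$. Write $\|\nu_n-\mu_t\|_{\mathcal G}=\sup_{G\in\mathcal G}|\nu_n(G)-\mu_t(G)|$. The proof of Theorem A.1 of [5] establishes

$$
\mathbb E\|\nu_n-\mu_t\|_{\mathcal G}\le60\sqrt{\kappa v/k}. \tag{8}
$$

Proposition A.1 of [5], a form of McDiarmid's Bernstein-type inequality, states that with probability at least $1-e^{-\ell}$ the supremum exceeds its mean by at most $2\sqrt{\kappa\ell/k}+2\ell/(3k)$. For subsets of $B$ we may take $\kappa=2M$. Since $\ell/k\le1/49$ and $M\geq 1$, we obtain, with probability at least $1-e^{-\ell}$,

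$$
\|\nu_n-\mu_t\|_{\mathcal G}\le\mathbb E\|\nu_n-\mu_t\|_{\mathcal G}+3\sqrt{M\ell/k}. \tag{9}
$$

Every class to which we apply (9) has polynomially many traces on finite sets, and so is a VC class.

We also use three standard facts [2]. The first is the symmetrization inequality. The second is Sauer's bound $(L+1)^v$ on the number of traces on $L$ points. The third is that, for independent random signs $s_i$ and a finite set $Q\subset\mathbb R^n$,

$$
\mathbb E\max_{a\in Q}\Big|\sum_is_ia_i\Big|\le\sqrt{2\log(2|Q|)}\ \max_{a\in Q}\|a\|_2. \tag{10}
$$

## Appendix B. Proof of Lemma 3.1

**Framing gap.** A point $z\in\Gamma_A^+\setminus\Gamma_A^-$ falls into at least one of three cases, whose masses we bound by (3).

- The points with $e^{-\eta/2}\le\|z\|<e^{\eta/2}$ have mass $2\phi\sinh(\eta/2)\le1.05\,\phi\eta$.
- The shell $K_{J+1}$ has mass $\phi/\rho_J\le\phi\,2^{-J-1}\le\phi\eta$.
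- Otherwise $\|z\|\ge1$, $z\in K_m$ for some $m\le J$, and $\theta(z)\in A_+(\varepsilon_m)\setminus A_-(\varepsilon_m)$. Concavity gives $\omega(\varepsilon_m)\le2^m\omega(\eta)$, and $1/\rho_{m-1}-1/\rho_m=3^{-m}$ for $m\ge1$. These points therefore have mass at most $\omega(\eta)\big(\tfrac12+\sum_{m\ge1}(2/3)^m\big)=\tfrac52\omega(\eta)$.

The sum is at most $\mathrm{gap}$.

**Construction of the event $\mathcal E$.** For $1/t\le x\le y$ we have $\mathbb P[Z_{ij}>y\mid Z_{ij}>x]=x/y$. Hence $L_j(x)=xN_j(x)/k$, for $x\ge1/t$, is a right-continuous martingale with mean one.

Apply Doob's inequality to the submartingales $\exp(\lambda L_j)$, $\lambda\in\mathbb R$. The maximal deviation of $L_j$ on $[1/t,\rho_m]$ then obeys the Bernstein bound for the binomial variable $N_j(\rho_m)$, whose mean is $k/\rho_m$:

$$
\mathbb P\Big[\sup_{1/t\le x\le\rho_m}|L_j(x)-1|>a\Big]\le2\exp\Big(-\frac{(k/\rho_m)\,a^2}{2+2a/3}\Big).
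$$

Take $a=\varepsilon_m/3$ with $m\le J$, so that $a\le1/3$. By (5), the fraction in the exponent is at least

$$
\frac{k\varepsilon_m^2}{20\rho_m}=\frac{k\eta^2}{40}\Big(\frac43\Big)^m\ge\ell\Big(1+\frac m3\Big).
$$

Let $\mathcal E$ be the event that none of these deviations occurs, for $j\le d$ and $m\le J$. Its complement has probability at most $2de^{-\ell}/(1-e^{-\ell/3})\le4de^{-\ell}=\delta/2$.

**Relative errors.** Work on $\mathcal E$, and let $m\le J$ and $1/t\le x\le\rho_m$. We have

$$
\frac{x}{T_j(x)}=\frac n{n+1}\Big(L_j(x)+\frac xk\Big),\qquad
\frac1n\le\frac xk\le\frac{2\cdot3^m\eta^2}{49\ell}\le\frac{\varepsilon_m}{49}.
$$

The ratio thus lies between $1-\varepsilon_m/3$ and $1+\varepsilon_m/3+\varepsilon_m/49$. As $\varepsilon_m\le1$, it follows that

$$
e^{-\varepsilon_m/2}x\le T_j(x)\le e^{\varepsilon_m/2}x. \tag{11}
$$

**Angular and radial framing.** Let $z\in[1/t,\infty)^d$. If $z\in K_m$ with $m\le J$, all its coordinates are at most $\rho_m$, so (11) gives $h(z,T(z))\le\varepsilon_m$.

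If $\|z\|<e^{-\eta/2}$, then (11) with $m=0$ gives $\|T(z)\|<1$. If $\|z\|\ge e^{\eta/2}$, let $z'$ have coordinates $\min(z_j,2)$. Then $\|z'\|\ge\min(\|z\|,2)\ge e^{\eta/2}$. Since each $T_j$ is non-decreasing,

$$
\|T(z)\|\ge\|T(z')\|\ge e^{-\eta/2}\|z'\|\ge1.
$$

This proves (6), and (7) follows from the definition of the hulls. ∎

## Appendix C. Proof of Theorem 3.1

By Assumption 3.1(i), we may suppose that $\mathcal A$ is countable. Suppose that a set $G$ lies between $\Gamma_A^-$ and $\Gamma_A^+$, up to a $\mu_t$-null set. Since $\mathcal C_A$ also lies between them, Lemma 3.1 gives

$$
|\mu_t(G)-\Phi(A)|\le\mathrm{bias}+\mathrm{gap}. \tag{12}
$$

**Proof of (ii).** On $\mathcal E$, (7) gives $\nu_n(\Gamma_A^-)\le\widehat\Phi(A)\le\nu_n(\Gamma_A^+)$. Fix $\sigma$. For each $m\le J+1$, the class $\{\Gamma_A^\sigma\cap K_m:A\in\mathcal A\}$ has VC-dimension at most $V_{\mathcal H}$. Its members lie in a set of $\mu_t$-measure at most $2M$ if $m=0$, and at most $M/\rho_{m-1}$ if $m\ge1$. Summing (8) over the shells gives

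$$
\mathbb E\sup_A|(\nu_n-\mu_t)(\Gamma_A^\sigma)|\le60\sqrt{\frac{MV_{\mathcal H}}k}\Big(\sqrt2+\frac1{\sqrt2\,(1-3^{-1/2})}\Big)\le190\sqrt{\frac{MV_{\mathcal H}}k}.
$$

Apply (9) for both signs, and then (12). The failure probability is at most $\delta/2+2e^{-\ell}\le\delta$.

**Proof of (iii).** Condition on $X_1,\dots,X_n$ and suppose that $\mathcal E$ occurs. The sets $G_A=\{z\in[1/t,\infty)^d:T(z)\in\mathcal C_A\}$ are now fixed. They are preimages of the sets $A$ under a single map, so their VC-dimension is at most $V_{\mathcal A}$. By (7), they lie in $B$ and satisfy (12). Apply (8) with $\kappa=2M$ and (9) to the second sample, and note that $60\sqrt2\le85$.

**Proof of (i).** Here $T$ depends on the points being counted. We remove this dependence by enlarging $T$ to a finite list of maps.

*Step 1: Resampling the extremes.* Put $\xi_i=Z_i\mathbf 1\{Z_i\in B\}$ and $N=\#\{i\le n:Z_i\in B\}$. Let $Q$ be the law of $Z_1$ given $Z_1\notin B$, or any law on $E$ if that event is null. Set $Z_i'=Z_i$ if $Z_i\notin B$, and otherwise draw $Z_i'$ independently from $Q$.

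Whatever the value of $\xi_i$, the conditional law of $Z_i'$ is $Q$. Hence $Z'=(Z_i')_{i\le n}$ is independent of $(\xi_i)_{i\le n}$. The restriction of $\nu_n$ to $B$ is a function of the $\xi_i$. Therefore (8) and (9) hold conditionally on $Z'$ for classes of subsets of $B$ that depend on $Z'$.

Since $\mathbb EN\le2Mk$, Bernstein's inequality gives $\mathbb P[N>3Mk]\le e^{-3Mk/14}\le e^{-\ell}$.

*Step 2: A list of candidate maps.* Put $N_j'(x)=\#\{i\le n:Z_{ij}'>x\}$, so that $|N_j(x)-N_j'(x)|\le N$ for all $x$. For $r\in\mathbb Z^d$ with $\|r\|_\infty\le3Mk$, define

$$
T^r(z)=\bigg(\frac{n+1}{t\,\{\max(N_j'(z_j)+r_j,\,0)+1\}}\bigg)_{j\le d}.
$$

These maps depend only on $Z'$. If $N\le3Mk$, then for each $z$ there is an $r$ with $T(z)=T^r(z)$.

Call $y$ *compatible* with $z$ if $z\in\Gamma_A^-\Rightarrow y\in\mathcal C_A\Rightarrow z\in\Gamma_A^+$ for every $A\in\mathcal A$. Each $z$ is compatible with itself. Let $\mathcal U(z)$ consist of $z$ and of those $T^r(z)$ that are compatible with $z$. Then

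$$
|\mathcal U(z)|\le(6Mk+1)^d+1\le(7Mk)^d.
$$

Define

$$
G_A^-=\{z\in B:\mathcal U(z)\subseteq\mathcal C_A\},\qquad
G_A^+=\{z\in B:\mathcal U(z)\cap\mathcal C_A\ne\varnothing\}.
$$

These are Borel sets, because $\mathcal A$ is countable, and they depend only on $Z'$. By compatibility,

$$
\Gamma_A^-\subseteq G_A^-\subseteq\mathcal C_A\subseteq G_A^+\subseteq\Gamma_A^+.
$$

On $\mathcal E\cap\{N\le3Mk\}$, (7) shows that $T(Z_i)\in\mathcal U(Z_i)$ for all $i$. It also shows that $T(Z_i)\in\mathcal C_A$ implies $Z_i\in B$. On this event, therefore,

$$
\nu_n(G_A^-)\le\widehat\Phi(A)\le\nu_n(G_A^+)\qquad\text{for all }A\in\mathcal A. \tag{13}
$$

*Step 3: The boundary layers.* Fix $\sigma$, and from now on take expectations conditionally on $Z'$. Put $D_A=G_A^\sigma\mathbin{\triangle}\mathcal C_A$ and $F=\sup_A|(\nu_n-\mu_t)(D_A)|$. Since $D_A\subseteq\Gamma_A^+\setminus\Gamma_A^-$,

$$
\sup_A\mu_t(D_A)\le\gamma:=\mathrm{gap}+2\,\mathrm{bias}.
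$$

Let $S$ be the number of distinct vectors $(\mathbf 1\{\xi_i\in D_A\})_{i\le n}$ as $A$ varies. Such a vector is determined by the trace of $\mathcal C_A$ on $\bigcup_{i:\xi_i\ne0}\mathcal U(\xi_i)$, a set of at most $N(7Mk)^d$ points. The cones $\mathcal C_A$ have VC-dimension at most $V_{\mathcal A}$. By Sauer's bound and Jensen's inequality,

$$
\mathbb E\log(2S)\le V_{\mathcal A}\log\big(4Mk(7Mk)^d+2\big)\le ka,\qquad
a:=\frac{V_{\mathcal A}(d+1)\log(7Mk)}k.
$$

Each of the vectors has squared Euclidean norm $k\nu_n(D_A)\le k(\gamma+F)$. Symmetrization, (10) and the Cauchy–Schwarz inequality give

$$
\mathbb EF\le\frac2k\,\mathbb E\sqrt{2k(\gamma+F)\log(2S)}\le\sqrt{8a(\gamma+\mathbb EF)}\le\frac{\gamma+\mathbb EF}3+6a.
$$

Hence $\mathbb EF\le\gamma/2+9a$.

*Step 4: Conclusion.* The set $G_A^\sigma$ is obtained from $\mathcal C_A$ by adding or removing $D_A$. Applying (8) to the cones, with $\kappa=M$, we get

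$$
\mathbb E\sup_A|(\nu_n-\mu_t)(G_A^\sigma)|\le60\sqrt{MV_{\mathcal A}/k}+\mathrm{bias}+\tfrac12\mathrm{gap}+9a.
$$

Apply (9) conditionally on $Z'$ for both signs, and combine the result with (12) and (13). Since $9(d+1)\le14d$, this is the stated bound. The failure probability is at most $\delta/2+3e^{-\ell}\le\delta$. ∎

## Appendix D. Proof of Theorem 3.2

The reductions to testing are standard [15]. We first construct laws with zero bias.

**The model.** Let $u=t/(8D)$, so that $u\ge1$. Let $R$ be unit-Pareto, and let $W$ be independent of $R$ with law $H$ on $[1,2]^d$ and mean vector $m$. Set $X=RW$ if $R>u$, and $X=(R,\dots,R)$ otherwise.

The margins are continuous, and $\mathbb P[X_j>x]=m_j/x$ for $x\ge2u$. So $V_j=X_j/m_j$ if $X_j\ge2u$, and $V_j\le2u$ otherwise. Write $W/m$ for the componentwise ratio. If $V$ or $RW/m$ has norm at least $t/2$, it has a coordinate of size at least $4u$. This forces $R\ge2u$, and then $V=RW/m$. It follows that $V$ is regularly varying, that $\mu_t=\mu$ on $B$, and that

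$$
\Phi(A)=\mathbb E\big[\|W/m\|\,\mathbf 1\{\theta(W/m)\in A\}\big],\qquad D/2\le\|W/m\|\le2D. \tag{14}
$$

The vector $X$ is a function of $(R,W\mathbf 1\{R>u\})$, and we allow the estimator to observe $n$ copies of this pair. Note that $n/u=8Dk$.

**Proof of (i).** The function $G=\min\{1,\omega/(4D)\}$ is a concave distribution function of a law on $[0,1/2]$. Let $W_1=e^\zeta$ with $\zeta\sim G$. Let $W_2,\dots,W_d$ take values in $\{1,2\}$, with all coordinates independent. Under hypothesis $0$, they are uniform. Under hypothesis $j\in\{2,\dots,d\}$, the only change is that

$$
\mathbb P[W_j=2]=\frac{1-\gamma}2,\qquad\gamma=\frac16\sqrt{\frac\ell{Dk}}\le\frac16.
$$

The mean $m_1$ is the same under all hypotheses. Define

$$
A=\Big\{\max_{l\ge2}\theta_l>\tfrac43m_1\theta_1\Big\},\qquad
A_\pm(\varepsilon)=\Big\{\max_{l\ge2}\theta_l>\tfrac43m_1e^{\mp\varepsilon}\theta_1\Big\}.
$$

The sets $A_\pm(\varepsilon)$ are hulls of $A$. Given $W_2,\dots,W_d$, the event $\theta(W/m)\in A_+(\varepsilon)\setminus A_-(\varepsilon)$ confines $\zeta$ to an interval of length $2\varepsilon$. By concavity, its probability is at most $G(2\varepsilon)\le2G(\varepsilon)$. By (14), the difference of the hulls has mass at most $4DG(\varepsilon)\le\omega(\varepsilon)$. So all hypotheses belong to $\mathcal P(\{A\},\omega)$.

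We have $\theta(W/m)\in A$ if and only if $\max_{l\ge2}W_l/m_l>\frac43e^\zeta$. Under hypothesis $0$ this never happens, so $\Phi_0(A)=0$. Under hypothesis $j$ we have $2/m_j=4/(3-\gamma)>\frac43e^{\gamma/3}$. By (14) and the concavity of $\omega$,

$$
\Phi_j(A)\ge\frac D2\cdot\frac{1-\gamma}2\,G(\gamma/3)\ge\frac1{360}\min\Big\{D,\ \omega\Big(\sqrt{\frac{\ell}{Dk}}\Big)\Big\}=:2\psi.
$$

For one observation, the likelihood ratio of hypothesis $j$ to hypothesis $0$ is $1+\gamma(3-2W_j)\mathbf 1\{R>u\}$. Under hypothesis $0$, these ratios are uncorrelated and have second moment $1+\gamma^2/u$. The average $\Lambda$ over $j$ of the likelihood ratios of the whole sample thus satisfies

$$
\mathbb E_0\Lambda^2=1+\frac{(1+\gamma^2/u)^n-1}{d-1}\le1+\frac{e^{2\ell/9}}{d-1}\le1+\frac1{2\delta}.
$$

The last step uses $e^\ell\ge128$, which gives $e^{2\ell/9}\le e^\ell/32=d/(4\delta)$.

Consider the event $\{|\overline\Phi(A)|\ge\psi\}$. If it has probability greater than $\delta$ under hypothesis $0$, we are done. Otherwise, by the Cauchy–Schwarz inequality, its average probability under the other hypotheses is at most $\sqrt{\delta+1/2}<4/5$. Under some hypothesis $j$, the error then exceeds $\psi$ with probability greater than $1/5>\delta$.

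**Proof of (ii).** Consider the grid $\{3/2\}\times\{1+(i-\frac12)/q:1\le i\le q\}^{d-1}$. Distinct grid points are at $h$-distance at least $1/(2q)$. The reflection $w\mapsto(3,\dots,3)-w$ preserves the grid and has at least $2v$ orbits of size two. Label $2v$ of them $O_{a,+}$ and $O_{a,-}$, for $1\le a\le v$.

Put $\gamma=\frac19\min\{1,\sqrt{v/(Dk)}\}$. For $\sigma\in\{-1,1\}^v$, let $H_\sigma$ spread mass $(1\pm\sigma_a\gamma)/(2v)$ evenly over $O_{a,\pm}$. Then $m=(3/2,\dots,3/2)$ for every $\sigma$, so the measures $\Phi_\sigma$ all have the same atoms.

Let $B_a$ be the union of the open $h$-balls in $\mathbb S$ of radius $1/(4q)$ around the two points of $\theta(O_{a,+})$. These sets are disjoint, so the class $\mathcal A$ of all their unions has VC-dimension $v$. For $\varepsilon<1/(4q)$, let $A_-(\varepsilon)$ be the set of atoms in $A$, and let $A_+(\varepsilon)$ be $\mathbb S$ minus the other atoms. Their difference is null. For larger $\varepsilon$, use $\varnothing$ and $\mathbb S$, and note that $\phi\le2D\le\omega(\varepsilon)$. So all these laws belong to $\mathcal P(\mathcal A,\omega)$.

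If $\sigma$ and $\sigma'$ differ in one coordinate, the Kullback–Leibler divergence between the laws of the samples is at most

$$
\frac nu\,\chi^2(H_\sigma,H_{\sigma'})=8Dk\cdot\frac{4\gamma^2}{v(1-\gamma^2)}\le\frac25.
$$

By Pinsker's inequality, their total variation distance is at most $1/2$. Under the uniform prior, any estimator $\hat\sigma$ therefore errs in each coordinate with probability at least $1/4$. Consequently, for some $\sigma$, it errs in at least $v/8$ coordinates with probability at least $1/7>\delta$.

If $\sigma$ and $\sigma'$ differ in $r$ coordinates, at least $r/2$ of the differences have the same sign. Taking the union of the corresponding $B_a$, (14) gives $\sup_A|\Phi_\sigma(A)-\Phi_{\sigma'}(A)|\ge D\gamma r/(4v)$.

Let $\hat\sigma$ minimize $\sup_A|\overline\Phi(A)-\Phi_{\hat\sigma}(A)|$. When $\hat\sigma$ errs in at least $v/8$ coordinates, the triangle inequality shows that the error of $\overline\Phi$ is at least

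$$
D\gamma/64=\tfrac1{576}\min\{D,\sqrt{Dv/k}\}.
$$

This proves (ii). ∎

## Appendix E. Proof of Proposition 3.1

We build a law under which the ranks of one extreme observation reveal the approximate directions of many others. A family of disjoint sets can then contain a member tailored to the sample.

**The distribution.** Let $U$ be uniform on $(0,1)$, and let the *type* $W$ be independent of $U$ and uniform on $\{1,2\}^s$. In $[1/(4t),1/(2t)]$ choose $vb$ disjoint intervals $I_{a,g}$ of length $1/n$, for $a\le v$ and $g\le b$. We call them windows, and we call $I_a=\bigcup_gI_{a,g}$ a block.

The first $2+s$ coordinates of $X$ are

$$
X_0=1/U,\qquad X_*=U,\qquad X_j=W_j/U\quad(1\le j\le s).
$$

For each triple $f=(g,j,y)$ with $g\le b$, $j\le s$ and $y\in\{1,2\}$, there are two further coordinates:

$$
X_{f,\pm}=\begin{cases}U-4a\pm\mathbf 1\{U\in I_{a,g},\ W_j=y\}&\text{if }U\in I_a,\\ U&\text{if }U\text{ is in no block.}\end{cases}
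$$

An observation is *flagged* for $f$ when this indicator equals one. There are $d$ coordinates in all, each with a continuous law.

We have $V_0=1/U$ and $V_*=1/(1-U)$. If $U\le1/2$, then $V_j=2W_j/(3U)$ and $V_{f,\pm}\le2$. If $U>1/2$, then $V_j\le8/3$ and $V_{f,\pm}=V_*$. Hence $V$ is regularly varying, and $\Phi$ is concentrated on $\{\theta_0\theta_*=0\}$. For $r\ge4$, the event $\|V\|\ge r$ implies $U\le4/(3r)$ or $1-U\le1/r$. So $\phi\le3$, and (4) holds with $M=3$.

**The class.** Put $\mathbb S^\circ=\mathbb S\cap(0,\infty)^d$, which is $\Phi$-null. For a type $w$ and $\rho\ge0$, let

$$
Q_w(\rho)=\Big\{\theta\in\mathbb S^\circ:\ \log\frac{\theta_*}{\theta_0}\le\rho-\frac12,\quad\Big|\log\frac{3\theta_j}{2w_j\theta_0}\Big|\le\rho\ \text{ for }1\le j\le s\Big\}.
$$

Every point within $h$-distance $\varepsilon$ of a point of $Q_w(\rho)$ lies in $Q_w(\rho+\varepsilon)$. Since $\log2>1/2$, the sets $Q_w(1/4)$ are disjoint, and

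$$
\theta(V)\in Q_w(1/2)\ \Longrightarrow\ U\le1/2\text{ and }W=w. \tag{15}
$$

For $\theta\in Q_w(1/4)$, put

$$
\Delta_f(\theta)=(n+1)\,\frac{1/\theta_{f,+}-1/\theta_{f,-}}{1/\theta_0+1/\theta_*}.
$$

Let $\Sigma(\theta)$ be the set of types consisting of $w$ and of every $w'$ for which there is a $g\le b$ with

$$
\Delta_{(g,j,w_j')}(\theta)=1\quad\text{and}\quad\Delta_{(g,j,3-w_j')}(\theta)=0\qquad\text{for all }j\le s. \tag{16}
$$

For each set $S$ of at most $b$ types, let $A_S=\{\theta\in\bigcup_wQ_w(1/4):\Sigma(\theta)=S\}$. These sets are disjoint. The class $\mathcal A$ of unions of at most $v$ of them is thus finite, with VC-dimension at most $v$.

**Hulls and bias.** Each $A\in\mathcal A$ is covered by the sets $Q_w(1/4)$ of at most $vb$ types. Take $A_-(\varepsilon)=\varnothing$. Take $A_+(\varepsilon)$ to be the union of the corresponding sets $Q_w(1/2)$ if $\varepsilon\le1/4$, and $\mathbb S^\circ$ otherwise. Then Assumption 3.1 holds with $\omega=0$, and $\Gamma_A^-=\varnothing$.

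Consider the part of $\Gamma_A^+$ in the shells with $\varepsilon_m\le1/4$. It is $\mu$-null. By (15), its $\mu_t$-measure is at most

$$
vb\,2^{-s}\,t\,\mathbb P[U\le8/(3t)]\le1/k\le\eta.
$$

The other shells lie in $\{\|z\|\ge1/(4\eta)\}$, because $\rho_{m-1}\ge2^m$ for $m\ge1$. They have mass at most $12\eta$ under both measures. Hence $\mathrm{bias}\le13\eta$.

**Reading the ranks.** Write $\hat\theta_i=\theta(T(Z_i))$. The reciprocals of its coordinates are proportional to the ranks of observation $i$, counted from the top. Its ranks in coordinates $0$ and $*$ add up to $n+1$. So $\Delta_f(\hat\theta_i)$ is its rank in coordinate $(f,+)$ minus its rank in coordinate $(f,-)$.

Suppose that $U_i\in I_a$. An observation outside this block, or inside it with the same flag status as $i$, compares with $i$ in the same way in both coordinates. Within the block, flagged observations lie above unflagged ones in $(f,+)$ and below them in $(f,-)$. Therefore:

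- if $i$ is not flagged for $f$, then $\Delta_f(\hat\theta_i)$ is the number of observations in block $I_a$ that are flagged for $f$;
- if $i$ is flagged for $f$, then $\Delta_f(\hat\theta_i)\le0$.

Call an observation *solitary* if it lies in a window that contains no other observation. Let $S_a$ be the set of types of the solitary observations in $I_a$, so that $|S_a|\le b$.

Let $i$ be solitary, with $U_i\in I_{a,g_0}$. Then $2\le\|Z_i\|\le16/3$, so $Z_i\in K_1$, and $\theta(Z_i)\in Q_{W_i}(0)$. Since $\varepsilon_1\le1/4$, (6) shows that on $\mathcal E$ we have $\|T(Z_i)\|\ge1$ and $\hat\theta_i\in Q_{W_i}(1/4)$.

For $g\ne g_0$, condition (16) holds at $\hat\theta_i$ exactly when $I_{a,g}$ contains a solitary observation of type $w'$. For $g=g_0$, it never holds, because all the relevant $\Delta_f(\hat\theta_i)$ are at most zero. Hence $\Sigma(\hat\theta_i)=S_a$.

**Conclusion.** Let $L$ be the number of solitary observations. On $\mathcal E$, the set $A=\bigcup_aA_{S_a}$ belongs to $\mathcal A$ and satisfies $\widehat\Phi(A)\ge L/k$ and $\Phi(A)=0$. We have $L\le vb$ and $\mathbb EL=vb(1-1/n)^{n-1}\ge vb/e$. Thus

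$$
\mathbb P[L\ge vb/5]\ge\frac{1/e-1/5}{4/5}>\frac15.
$$

Since $\mathcal E$ fails with probability at most $1/20$ and $d\le7bs$, the proposition follows. ∎

## Appendix F. Proofs of the example and the application

**Proof of Example 3.1.** Assumption 3.1(i) follows by approximating $a$ from below by rational vectors. Write $a=a^+-a^-$ for the decomposition into positive and negative parts. The sets

$$
A_\pm(\varepsilon)=\{\theta\in\mathbb S:\langle a^+,\theta\rangle\le e^{\pm\varepsilon}\langle a^-,\theta\rangle\}
$$

are hulls. They belong to $\mathcal A$, which has VC-dimension at most $d$. If $a^+=0$ or $a^-=0$, the two hulls coincide.

Otherwise, write $\Theta=G/\|G\|_1$, where $G$ has independent Gamma$(\alpha)$ coordinates. Let $I$ be the support of $a^+$, and put $S=\sum_{j\in I}G_j$. Then $S$ is Gamma$(\beta)$ with $\beta=|I|\alpha$, and it is independent of the pair formed by $(G_j/S)_{j\in I}$ and $(G_j)_{j\notin I}$. So $\log(\langle a^+,G\rangle/\langle a^-,G\rangle)$ is the sum of $\log S$ and an independent variable.

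By Stirling's inequality, the density of $\log S$ is at most $\beta^\beta e^{-\beta}/\Gamma(\beta)\le\sqrt{\beta/(2\pi)}$. Since $\|\Theta\|\le1$,

$$
\Phi(A_+(\varepsilon)\setminus A_-(\varepsilon))\le2d\varepsilon\sqrt{d\alpha/(2\pi)}\le d^{3/2}\sqrt\alpha\,\varepsilon.\qquad∎
$$

**Proof of Corollary 4.1.** In Appendix C, replace $\nu_n$, $\mu_t$ and $\mu$ by $k^{-1}\sum_i\mathbf 1\{Y_i=y\}\delta_{Z_i}$, $\mu_t^y$ and $\mu^y$. Replace $\xi_i$ by $\xi_i\mathbf 1\{Y_i=y\}$, and keep $T$, $\mathcal E$, $N$ and $Z'$ unchanged.

The new variables $\xi_i$ are independent and identically distributed. They are independent of $Z'$, because $Z_i'$ has law $Q$ both on $\{Z_i\notin B\}$ and given any value of $(Z_i,Y_i)$ with $Z_i\in B$. All the inclusions hold pointwise, and all the bounds on masses persist because $\mu_t^y\le\mu_t$ and $\mu^y\le\mu$. The proofs of (i) and (ii) therefore apply unchanged. ∎
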